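# The Exact Error Exponent of $l^1$ Recovery for Centered i.i.d. Matrices with Finite Variance

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper determines the exponential rate at which $l^1$ minimization fails to recover a given $l$-sparse vector as its unique solution. The $n\times m$ mixing matrix has i.i.d. entries from a fixed law with mean zero and variance one. The dimensions satisfy $n<m$, $n/m\to\delta$ and $l/m\to\varepsilon$, with $0\le\varepsilon<\delta\le1$. First, nearly sparse null vectors are controlled in terms of the atoms of the law. Next, all other null vectors are compared with those of a Gaussian matrix on the exponential scale. We then prove that the error exponent equals $\min\{I(\delta,\varepsilon),\delta\log(1/p)\}$. Here $I$ is the Gaussian exponent, and $p$ is the larger of the probabilities that an entry vanishes and that two entries coincide. Finally, for random sign matrices with $l=o(m)$ and $\delta\notin\{1/2,1/4,\dots\}$, the failure probability is found up to a factor $1+o(1)$.

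## 1 Introduction

Minimizing the $l^1$ norm is a standard way to separate sparse sources when there are fewer sensors than sources. An early probabilistic guarantee is Theorem 3 of Li, Cichocki, Amari, Shishkin, Cao and Gu [1]. It bounds the recovery probability from below, and shows that this probability tends to one when the sparsity $l$ and the excess $m-n$ of sources over sensors stay bounded.

Much more is now known. For Gaussian matrices, the recovery threshold was located in [2] (see also [3]), and Stojnic [4] computed the exponential rate of failure. Donoho and Tanner [5] observed the same threshold for other matrices. This was proved for classes of sub-Gaussian matrices in [6], for symmetric entries with more than four moments in [7], and under a deterministic condition on the row space in [8]. These results locate the threshold but do not determine the rate of failure. The exponential bounds for sub-Gaussian matrices in [9] have unspecified constants and need a small sparsity ratio. Three questions remain: 1) whether the Gaussian rate holds for other laws; 2) how atoms and heavy tails affect it; 3) how fast the limit in [1] is approached.

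We study these questions in the model
$$x=As_*,\qquad (P_1)\quad \min\|s\|_1\ \text{ subject to } As=x. \tag{1}$$
Here $A\in\mathbb R^{n\times m}$, and $s_*$ is a deterministic vector with support $S$, $|S|=l$, and sign vector $\sigma$. *Failure* means that $s_*$ is not the unique solution of $(P_1)$. Its probability is denoted by $Q$. By convexity, failure occurs exactly when some nonzero $v\in\ker A$ satisfies
$$f_*(v):=\sigma\cdot v+\|v_{S^c}\|_1\le0 . \tag{2}$$

**Assumption 1:** 1. The entries of $A$ are independent copies of a fixed variable $\xi$ with $E\xi=0$ and $E\xi^2=1$. 2. We have $1\le l<n<m$, and $n/m\to\delta$, $l/m\to\varepsilon$ as $m\to\infty$, where $0\le\varepsilon<\delta\le1$.

Let $\xi'$ be an independent copy of $\xi$, and put
$$p=\max\{P(\xi=0),\,P(\xi=\xi')\}<1 .$$
Let $\Phi$ be the standard normal distribution function, and let $h(t)=-t\log t-(1-t)\log(1-t)$. For $0<\varepsilon<x\le1$ define
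$$\Psi(x,\varepsilon)=(1-\varepsilon)h\Big(\frac{x-\varepsilon}{1-\varepsilon}\Big)+\sup_{t>0}\Big[(1-x)\log(2\Phi(t)-1)-\frac{xt^2}2\Big]+\inf_{r\ge0}\Big[\frac{xr^2}2+(x-\varepsilon)\log(2\Phi(-r))\Big].$$
The Gaussian exponent is $I(\delta,\varepsilon)=-\max_{\delta\le x\le1}\Psi(x,\varepsilon)$, and we set $I(\delta,0)=\infty$. Our main result, Theorem 1, states that under Assumption 1 alone
$$\lim_{m\to\infty}-\frac1m\log Q=\min\Big\{I(\delta,\varepsilon),\ \delta\log\frac1p\Big\}. \tag{3}$$

The second term comes from zero or repeated columns. The same mechanism governs the singularity of discrete square matrices [10, 11, 12], and our treatment of it is close in spirit to the analysis of finitely supported laws in [11]. The division into compressible and incompressible vectors is taken from [13]. Lindeberg replacement in a smoothed minimum appears in [14], and the device of leaving a few columns unreplaced is from [7]. The additional steps here are a replacement with small *relative* error, and a passage between approximate and exact null vectors that preserves the exponent, even when $m-n=1$.

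Section 2 treats nearly sparse null vectors, and Section 3 compares general matrices with Gaussian ones. Section 4 proves (3). Section 5 gives sharper asymptotics for random signs, and Section 6 concludes.

Throughout, $\|\cdot\|$ is the Euclidean or operator norm, and $v_J$ is $v$ with its entries outside $J$ set to zero. The letter $a$ denotes a row of independent copies of $\xi$, and $G$ a standard Gaussian matrix. Estimates are asserted for all large $m$. Nets are subsets of the sets they approximate. We use two standard facts:

- A subset of the unit ball of $\mathbb R^D$ has an $r$-net of size at most $(3/r)^D$ for $r\le1$.
- For every $L$ there is $R$ such that a Gaussian or random sign matrix with dimensions at most $m$ has norm at most $R\sqrt m$, except with probability $e^{-Lm}$.

## 2 Sparse null vectors of a random matrix

A unit vector is *$(\eta,\rho)$-compressible* if it lies within distance $\rho$ of a vector with at most $\eta m$ nonzero entries. Otherwise it is *incompressible*. The vectors $(\pm e_i\pm e_j)/\sqrt2$ with $i\ne j$ are called *pair vectors*.

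We first record a standard compactness fact. Any sequence of pairs $u,w$ with $\|u\|,\|w\|\le1$ has a subsequence along which
$$(a\cdot u,\ a\cdot w)\ \Rightarrow\ (X,Y)=\sum_{j\ge1}\xi_j(\alpha_j,\beta_j)+(g_1,g_2). \tag{4}$$
Here $(g_1,g_2)$ is centered Gaussian and independent of the copies $\xi_j$ of $\xi$. The covariance matrices converge to that of $(X,Y)$.

To see this, order the coordinates so that $u_j^2+w_j^2$ decreases, and pass to a subsequence along which all coordinates and the covariances converge. If $k\to\infty$ slowly enough, the first $k$ coordinates converge in $l^2$. Lindeberg's theorem applies to the rest, since $u_j^2+w_j^2\le2/j$. The construction gives
$$\operatorname{Var}g_1=\lim_{k\to\infty}\ \lim\sum_{j>k}u_j^2 , \tag{5}$$
where the inner limit is along the subsequence.

**Lemma 1** *1. $\lim_{\tau\downarrow0}\sup_xP(|a\cdot x|\le\tau)\le p$, where $x$ ranges over unit vectors of all lengths.*

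*2. For random signs, this limit is at most $3/8$ if $x$ is kept at a fixed positive distance from the pair vectors.*

*3. For fixed $\eta,\rho,\tau>0$ and large $m$, every $(\eta,\rho)$-incompressible $x$ satisfies $P(|a\cdot x|\le\tau)\le\tau/\rho$.*

*Proof.* By the portmanteau theorem, it suffices to examine the limits $X$ in (4). If $\operatorname{Var}g_1>0$, then $P(X=0)=0$. Otherwise $x\to\alpha$ in $l^2$. If only one $\alpha_j$ is nonzero, then $P(X=0)=P(\xi=0)$. If $\alpha_1\alpha_2\neq0$, the Cauchy–Schwarz inequality bounds every atom of $\alpha_1\xi_1+\alpha_2\xi_2$, and hence of $X$, by $P(\xi=\xi')$. This proves part 1.

In part 2, $\alpha$ is not a pair vector, so $X\ne0$ if $\alpha$ has at most two nonzero entries. For three nonzero coefficients, at most three of the eight sign choices give the same sum. This gives the bound $3/8$ in the remaining case.

In part 3, (5) gives $\operatorname{Var}g_1\ge\rho^2$. So $X$ has density at most $1/(\rho\sqrt{2\pi})$. ∎

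Heavy tails rule out an operator norm bound with exponentially high probability. The next lemma takes its place.

**Lemma 2** *Let $M$ have independent entries distributed as $\xi$, with at most $m$ rows and at most $m$ columns. For $\gamma,L>0$ there is $R\ge1$ such that, except with probability $e^{-Lm}$,*
$$Z:=\max_{\|w\|\le1}\sum_i\min\{|(Mw)_i|/R,\,1\}\le\gamma m .$$

*Proof.* Let $a_i$ be the rows, and let $\omega_i$ be independent random signs. Symmetrization and contraction give
$$EZ\le m/R+(4/R)\,E\Big\|\sum_i\omega_ia_i\Big\|\le5m/R .$$
Let $Z_i$ be the maximum with row $i$ omitted. Evaluating $Z_i$ at a maximizer for $Z$ shows that $0\le Z-Z_i\le1$ and $\sum_i(Z-Z_i)\le Z$. A function of independent variables with these two properties satisfies $Ee^{\lambda Z}\le\exp((e^\lambda-1)EZ)$ [15, Theorem 6.12]. Apply Markov's inequality with $\lambda=(L+1)/\gamma$ and $R=5e^\lambda$. ∎

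Write $s_{\min}(A)=\min_{\|y\|=1}\|A^Ty\|$, so that $\operatorname{dist}(u,\ker A)\le\|Au\|/s_{\min}(A)$.

**Lemma 3** *Let $p<q<1$.*

*1. Let $M$ be as in Lemma 2, with $N$ rows and $N/m$ bounded away from zero. There are $\eta,\rho,c>0$ such that*
$$P\big(\|Mv\|\le c\sqrt m\text{ for some }(\eta,\rho)\text{-compressible }v\big)\le q^N .$$
*For random signs, any $q>3/8$ is allowed if $v$ is kept at a fixed positive distance from the pair vectors.*

*2. If $n/m\to\delta\in(0,1)$, there is $c>0$ with $P(s_{\min}(A)\le c\sqrt m)\le q^m$.*

*Proof.* Take $\gamma,L,R$ as in Lemma 2, with $\gamma<1/4$. Let $T$ be a set of unit vectors on which $P(|a\cdot x|\le2\tau)\le q_1<1$, and let $\mathcal N$ be a $(\tau/R)$-net of $T$.

Suppose that the conclusion of Lemma 2 holds, that $\|Mv\|\le\tau\sqrt{\gamma m}$, and that $\|x-v\|\le\tau/R$. Then $|(Mx)_i|\le2\tau$ for all but $2\gamma m$ rows. Hence
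$$P\big(\exists v\in T:\|Mv\|\le\tau\sqrt{\gamma m}\big)\le e^{-Lm}+|\mathcal N|\,e^{h(2\gamma)m}q_1^{N-2\gamma m}. \tag{6}$$

For part 1, use Lemma 1 to choose $q_1<q$ and $\tau\in(0,1)$. Take $\gamma$ small and $L$ large, and put $\rho=\tau/(4R)$. The compressible vectors are covered by $e^{h(\eta)m}(3/\rho)^{\eta m}$ balls of radius $2\rho$. Thus any subset of them has a $4\rho$-net of at most this size. For small $\eta$, the right side of (6) is at most $q^N$.

For part 2, let $M=A^T$. Part 1, with a slightly smaller $q$, handles the compressible vectors and fixes $\eta,\rho$. For the incompressible vectors use (6) with $\gamma=(1-\delta)/4$, $q_1=2\tau/\rho$ and $|\mathcal N|\le(3R/\tau)^n$. The last term of (6) is at most $C^m\tau^{(1-\delta)m/3}$, with $C$ independent of $\tau$. Choose $L$ large and then $\tau$ small. ∎

## 3 Comparison of general and Gaussian matrices

For a set $J$ of columns, let $A^J$ be obtained from $A$ by replacing all entries *outside* these columns by independent standard Gaussians.

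**Lemma 4** *Fix $K,C,\lambda>0$, and let $\psi(t)$ be $t^2$ or $\min\{t^2,1\}$. Let $T$ be a nonempty subset of the unit ball with $|T|\le e^{Cm}$. Suppose that $|v_j|\le K/\sqrt m$ for all $v\in T$ and $j\notin J$. Put $H(M)=\min_{v\in T}\sum_i\psi((Mv)_i)$. Then, uniformly in $J$ and $T$,*
$$Ee^{-\lambda H(A)}=e^{o(m)}\,Ee^{-\lambda H(A^J)} .$$

*Proof.* Fix $\beta>\lambda$, and set
$$\alpha=\lambda/\beta,\qquad \kappa=e^{-\beta\psi},\qquad Z(M)=\sum_{v\in T}\prod_i\kappa((Mv)_i).$$
Then
$$e^{-\lambda H}\le Z^\alpha\le e^{C\alpha m}e^{-\lambda H}. \tag{7}$$
We pass from $A$ to $A^J$ one row at a time. Given the other rows, $Z$ is a positive constant times
$$W(a)=\int\kappa(a\cdot v)\,d\nu(v)\in(0,1],$$
where $\nu$ is a probability measure on $T$ that does not depend on the row $a$. Let $\tilde a$ be the replacement row.

We claim that $EW(a)^\alpha-EW(\tilde a)^\alpha\to0$ uniformly in $\nu$, $T$ and $J$. By polynomial approximation on $[0,1]$, it suffices to prove this for each fixed integer power $k$ in place of $\alpha$. Now $EW(a)^k$ is an average of the quantities $E\prod_{r\le k}\kappa(a\cdot v^{(r)})$. The function $\prod_r\kappa(t_r)$ is bounded and Lipschitz, so it is a uniform limit of functions with three bounded derivatives. For each such function, Taylor's formula shows that replacing one coordinate outside $J$ changes the expectation by
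$$O\big(E\min\{\xi^2/m,\ |\xi|^3/m^{3/2}\}+m^{-3/2}\big)=o(1/m).$$
Summing over the coordinates proves the claim.

By Jensen's inequality, and because $E\psi(a\cdot v)\le1$,
$$EW(a)^\alpha\ge\exp\Big(-\alpha\beta\int E\psi(a\cdot v)\,d\nu\Big)\ge e^{-\lambda}.$$
The same bound holds for $\tilde a$. Each row replacement therefore *multiplies* $EZ^\alpha$ by $1+o(1)$, and all of them together multiply it by $e^{o(m)}$. Use (7), let $m\to\infty$, and then let $\beta\to\infty$. ∎

Call $f$ *admissible* if it is positively homogeneous and $|f(v)-f(w)|\le\|v-w\|_1$. The function $f_*$ in (2) is admissible. Define the margin
$$\mu_f(M)=\min\{f(v)/\sqrt m:\ Mv=0,\ \|v\|=1\}.$$

**Lemma 5** *Fix $0<\delta'<\delta$, $L>0$ and $\eta,\rho,\theta,\zeta\in(0,1)$. Let $G'$ be standard Gaussian of size $\lfloor\delta'm\rfloor\times m$. For large $m$ and every admissible $f$,*
$$P\Big(\exists\,(\eta,\rho)\text{-incompressible }v\in\ker A:\ f(v)\le\tfrac{\rho\theta}4\sqrt m\Big)\le e^{\zeta m}P(\mu_f(G')\le\theta)+e^{-Lm}.$$

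*Proof.* Put $P'=P(\mu_f(G')\le\theta)+e^{-(L+2)m}$. By Lemma 3 with $p=0$, there is $c>0$ such that $s_{\min}(G')\ge c\sqrt m$ except with probability $e^{-(L+2)m}$. Choose $0<\gamma<\min\{\eta,(\delta-\delta')/2\}$ with
$$\sqrt\gamma\,(1+1/c)\le\rho\theta/4,\qquad h(\gamma)\le\zeta/4 .$$
Let $k=\lfloor\gamma m\rfloor$. For $|J|=k$, let $T_J$ consist of the unit vectors satisfying
$$f(v)\le\rho\theta\sqrt m/4,\qquad\|v_{J^c}\|\ge\rho,\qquad\|v_{J^c}\|_\infty\le k^{-1/2}.$$
A vector as in the statement lies in $T_J$, where $J$ indexes its $k$ entries of largest modulus.

With $\psi(t)=\min\{t^2,1\}$, we first show that
$$P\Big(\exists v\in T_J:\ \sum_i\psi((A^Jv)_i)\le k\Big)\le\binom nkP'. \tag{8}$$
For such a $v$, one can delete $k$ rows so that the rest of $A^Jv$ has norm at most $\sqrt k$. Fix the deleted rows and condition on the columns in $J$. The orthogonal complement of these columns in $\mathbb R^{n-k}$ has dimension at least $n-2k\ge\delta'm$. Project onto $\lfloor\delta'm\rfloor$ orthonormal vectors of this complement. The columns in $J$ become zero, and we refill them with fresh Gaussians. The result is a standard Gaussian matrix $G'$ with $\|G'v_{J^c}\|\le\sqrt k$.

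If $s_{\min}(G')\ge c\sqrt m$, some $w\in\ker G'$ lies within $\sqrt\gamma/c$ of $v_{J^c}$. Then $\|w\|\ge\rho/2$ and
$$f(w)\le f(v)+\sqrt k+\sqrt{\gamma m}/c\le\rho\theta\sqrt m/2 .$$
So $\mu_f(G')\le\theta$. A union bound over the deleted rows proves (8).

Now let $\lambda=(L+3)/\gamma$ and $\gamma'=\zeta/(4\lambda)$. Take $R$ from Lemma 2 with parameters $\gamma'$ and $L+2$. For each nonempty $T_J$, define $H_J$ as in Lemma 4 using a $(1/R)$-net of $T_J$. On the event of Lemma 2, a null vector of $A$ in $T_J$ forces $H_J(A)\le\gamma'm$. By Markov's inequality, Lemma 4 and (8),
$$P(H_J(A)\le\gamma'm)\le e^{\zeta m/4+o(m)}\Big[\binom nkP'+e^{-\lambda k}\Big].$$
Here $e^{-\lambda k}\le P'$ and $\binom nk\le\binom mk\le e^{\zeta m/4}$. The sum over $J$ is therefore at most $e^{\zeta m}P'$. Adding the exceptional probability in Lemma 2 completes the proof. ∎

We also need the Gaussian exponent to be stable under a small change of the margin. The first assertion below is known [2, 4]. We include its derivation to fix the normalization and to cover $\delta=1$.

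**Lemma 6** *Let $\varepsilon>0$, write $I=I(\delta,\varepsilon)$, and let $G$ have size $n\times m$. Its failure probability is $Q_G=e^{-(I+o(1))m}$. Moreover, for each $\zeta\in(0,1)$ there is $\theta>0$ such that*
$$P(\mu_{f_*}(G)\le\theta)\le e^{-(I-\zeta)m},\qquad P(\mu_{f_*}(G)\le-\theta)\ge e^{-(I+\zeta)m}.$$
*The function $I$ is continuous in $\delta$, and tends to infinity as $\varepsilon\downarrow0$.*

*Proof.* Let $V_0,\dots,V_m$ be the intrinsic volumes of the cone $\{f_*\le0\}$. Thus $V_j$ is the sum, over its $j$-dimensional faces, of the internal angle times the external angle. The conic Crofton formula [3] states that $Q_G=2(V_{n+1}+V_{n+3}+\cdots)$. Since $Q_G$ decreases with $n$, it lies between $\sum_{j>n}V_j$ and twice this sum.

A face of dimension $j-1$ is specified by $k=j-l$ coordinates outside $S$ and their signs. Let $Y_k$ be a sum of $k$ independent absolute values of standard normals. Computing the Gaussian measures of the face and of its normal cone gives
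$$V_{j-1}=\binom{m-l}k\frac j{\sqrt{2\pi l}}\;Ee^{-Y_k^2/(2l)}\int_0^\infty e^{-jt^2/2}(2\Phi(t)-1)^{m-j}dt .$$
Also $V_m=E\Phi(-Y_{m-l}/\sqrt l)$.

Let $j/m\to x>\varepsilon$. Cramér's theorem, Varadhan's lemma and convex duality show that the expectation has exponential rate
$$\inf_{r\ge0}\big[\varepsilon r^2/2+(x-\varepsilon)\log Ee^{-rY_1}\big],\qquad\text{where } Ee^{-rY_1}=2e^{r^2/2}\Phi(-r). \tag{9}$$
Stirling's formula and Laplace's method handle the other factors. Hence $m^{-1}\log V_{j-1}\to\Psi(x,\varepsilon)$ along every such sequence, and likewise $m^{-1}\log V_m\to\Psi(1,\varepsilon)$. As $\Psi$ is continuous in $x$, this proves the first assertion and the continuity of $I$. Taking $r=\varepsilon^{-1/2}$ in (9) shows that $I\to\infty$ as $\varepsilon\downarrow0$.

Next put $L=I+1$. We claim that for some $c>0$, except with probability $e^{-Lm}$,
$$\|v_{S^c}\|_1\ge c\sqrt m\,\|v\|\quad\text{for all }v\in\ker G. \tag{10}$$
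Let $k=\lfloor(n-l)/2\rfloor$. By Lemma 3 with $p=0$ and a union bound, we may assume that every submatrix of $l+k$ columns has least singular value at least $c'\sqrt m$. We may also assume that $\|G\|\le R\sqrt m$. Let $U$ consist of $S$ and the $k$ coordinates outside $S$ on which $|v_j|$ is largest. Then
$$c'\|v_U\|\le R\|v_{U^c}\|,\qquad \|v_{U^c}\|\le\|v_{S^c}\|_1/\sqrt k,$$
which gives (10).

Let $Q_b$ be the probability that some nonzero $v\in\ker G$ satisfies $\sigma\cdot v+b\|v_{S^c}\|_1\le0$. By (10),
$$P(\mu_{f_*}(G)\le\theta)\le Q_{1-\theta/c}+e^{-Lm},\qquad P(\mu_{f_*}(G)\le-\theta)\ge Q_{1+\theta/c}-e^{-Lm}.$$
Let $D_b$ multiply the direction $\sigma$ by $b$ and fix its orthogonal complement. Substituting $v=D_bw$ shows that $Q_b$ is the failure probability of $GD_b$.

The laws of $G$ and $GD_b$ differ only in the variance of $n$ Gaussian coordinates. For large $R$ and $b\in[1/2,2]$, both give probability at most $e^{-Lm}$ to the set $\{M:\|M\sigma\|>R\sqrt{lm}\}$. Outside this set, their densities are within a factor $e^{\zeta m/2}$ once $b$ is close enough to $1$. Taking $\theta$ small completes the proof. ∎

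## 4 Recoverability of a sparse source

Lemma 4 produces approximate null vectors. When $\delta<1$, Lemma 3 turns them into exact ones. When $\delta=1$, as in [1], the last rows need separate treatment, which the next two lemmas provide.

**Lemma 7** *For $\theta>0$ there is $s_0>0$ such that the following holds for large $m$. If $\|u\|\le1$, $\|u\|_1\ge\theta\sqrt m$, and $w$ is a unit vector orthogonal to $u$, then*
$$P(|a\cdot u|\le s|a\cdot w|)\ge s^4\qquad\text{for }(\log m)^{-2}\le s\le s_0 .$$

*Proof.* Otherwise there are counterexamples with $m\to\infty$ and $s\to0$. Write $X_m=a\cdot u$ and $Y_m=a\cdot w$, and pass to a subsequence satisfying (4). Removing $k$ coordinates from $u$ leaves $l^1$ norm at least $\theta\sqrt m-\sqrt k$. So (5) gives $\operatorname{Var}g_1\ge\theta^2$.

Regressing $g_2$ on $g_1$, write $X=X'+g_1$ and $Y=bX+Y'$, with $(X',Y')$ independent of $g_1$. Since $X$ and $Y$ are uncorrelated, $\operatorname{Var}Y'\ge1$. We can therefore fix $y$ with $P(\cos(yY')\ne1)>0$.

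Let $\chi(t)=(1-t^2)(\sin(Mt)/(Mt))^4$, with $M$ so large that $\int\chi>0$. Then $\chi\le\mathbf 1_{[-1,1]}$. Moreover $\chi(x)=\int\hat\chi(t)e^{itx}dt$, where $\hat\chi$ is continuous, has compact support, and satisfies $\hat\chi(0)>0$. Consider
$$F_m=s^{-3}E\big[\chi(X_m/s^3)(1-\cos yY_m)\big]=\int\hat\chi(s^3t)\,E\big[e^{itX_m}(1-\cos yY_m)\big]dt .$$
Split the first expectation according to whether $|Y_m|\ge s^2$. Since we have a counterexample,
$$F_m\le s^{-3}(2s^4+y^2s^4/2)\to0 .$$

We now compute the limit of the integral. Let $D$ be the set of $j$ with $|u_j|,|w_j|\le3/(\theta\sqrt m)$. Its complement has at most $2\theta^2m/9$ elements. So $\|u_D\|_1\ge\theta\sqrt m/2$, and hence $\|u_D\|\ge\theta/2$.

The integral is over $|t|=O(\log^6m)$, and $|Ee^{iz\xi}|\le e^{-z^2/4}$ for small $z$. For these $t$ and for $y'\in\{0,\pm y\}$ it follows that
$$|Ee^{itX_m+iy'Y_m}|\le e^{-\|tu_D+y'w_D\|^2/4}\le e^{y^2/4-\theta^2t^2/32}.$$
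Let $\phi$ be the density of $g_1$. Dominated convergence and Fourier inversion give
$$F_m\to\hat\chi(0)\int E\big[e^{itX}(1-\cos yY)\big]dt=2\pi\hat\chi(0)\,E\big[\phi(-X')(1-\cos yY')\big]>0 .$$
This is a contradiction. ∎

**Lemma 8** *For $\theta>0$ there is $C_\theta$ such that the following holds for large $m$. Let $V\subset\mathbb R^m$ be a subspace with $\dim V>r$. Let $u\in V$ satisfy $\|u\|\le1$ and $\|u\|_1\ge2\theta\sqrt m$. If $B$ consists of $r$ independent rows distributed as $a$, then*
$$P\big(\operatorname{dist}(u,V\cap\ker B)\le\theta\big)\ge e^{-C_\theta r}.$$

*Proof.* First consider one row. Let $\dim V'>j\ge1$, and let $u'\in V'$ satisfy $\|u'\|\le1$ and $\|u'\|_1\ge\theta\sqrt m$. Let $\Pi$ be the orthogonal projection onto $V'$, and draw $w$ uniformly from the unit sphere of $V'\cap u'^\perp$. The standard bound for spherical caps gives
$$P\big(|a\cdot w|>\|\Pi a\|/(t\sqrt j)\big)\le2e^{-1/(2t^2)} .$$
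The distance from $u'$ to $V'\cap a^\perp$ is $|a\cdot u'|/\|\Pi a\|$, or zero if $\Pi a=0$. Lemma 7 with $s=t^2$ therefore yields
$$P\big(\operatorname{dist}(u',V'\cap a^\perp)\le t/\sqrt j\big)\ge t^8-2e^{-1/(2t^2)}\ge t^9 \tag{11}$$
for $1/\log m\le t\le t_0$, where $t_0\le\theta/2$ is a small constant.

Add the rows of $B$ in the order $j=r,r-1,\dots,1$, each time projecting the current vector onto the new subspace. Before row $j$ is added, the subspace has dimension greater than $j$. Require step $j$ to have length at most $t_j/\sqrt j$, where
$$t_j=t_0\max\{(j/r)^{1/4},(\log m)^{-1/2}\}.$$
The subspaces are nested, so the steps are orthogonal. Also $\sum_jt_j^2/j\le4t_0^2\le\theta^2$. As long as the requirements are met, the current vector stays within $\theta$ of $u$, so its $l^1$ norm is at least $\theta\sqrt m$ and (11) applies. Since $r!\ge(r/e)^r$, all requirements are met with probability at least $\prod_jt_j^9\ge(t_0^9e^{-9/4})^r$. ∎

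**Theorem 1** *Under Assumption 1,*
$$\lim_{m\to\infty}-\frac1m\log Q=\min\Big\{I(\delta,\varepsilon),\ \delta\log\frac1p\Big\}\in[0,\infty].$$

*Proof.* Write $I=I(\delta,\varepsilon)$.

**Upper bound on $Q$.** We claim that for all fixed $\eta,\rho\in(0,1)$,
$$\limsup\frac1m\log P\big(\exists\,(\eta,\rho)\text{-incompressible }v\in\ker A:\ f_*(v)\le0\big)\le-I. \tag{12}$$
If $\varepsilon>0$, take $\delta'\in(\varepsilon,\delta)$. Lemmas 5 and 6 bound the probability by $e^{-(I(\delta',\varepsilon)-2\zeta)m}+e^{-Lm}$. Let $\zeta\downarrow0$, $L\to\infty$ and $\delta'\uparrow\delta$.

If $\varepsilon=0$, enlarge $S$ to size $\lfloor\varepsilon'm\rfloor$, with arbitrary new signs. This decreases $f_*$ pointwise, and (12) follows by letting $\varepsilon'\downarrow0$.

For any $q\in(p,1)$, Lemma 3 supplies $\eta,\rho$ for which a compressible null vector exists with probability at most $q^n$. Together with (12), this proves the upper bound.

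**Lower bound on $Q$.** Fix $i\in S$ and $j\notin S$. By (2), failure occurs if column $i$ is zero, and also if it equals column $j$. Hence $Q\ge p^n$.

It remains to prove that $Q\ge e^{-(I+o(1))m}$ when $I<\delta\log(1/p)$. In that case $\varepsilon>0$ and $p<e^{-I}$.

*Step 1: constants.* Fix $q\in(p,e^{-I})$, and take any $\zeta\in(0,1/10)$ with $q<e^{-I-5\zeta}$. By Lemma 6 there is $\theta\in(0,1/4)$ with
$$P(\mu_{f_*}(G)\le-4\theta)\ge e^{-(I+\zeta)m}.$$
Choose $\eta\in(0,1)$ with $C_\theta\eta\le\zeta$. Let $A_0$ consist of the first $n_0=\min\{n,\lfloor(1-\eta)m\rfloor\}$ rows of $A$. Lemma 3 gives $c>0$ with $P(s_{\min}(A_0)\le c\sqrt m)\le q^m$.

Put $\lambda=(I+1)/(c\theta)^2$. Finally choose $0<\gamma<\min\{\theta^2,\delta\}$ with $h(\gamma)\le\zeta$ and $9\lambda\gamma\le\zeta$. Let $k=\lfloor\gamma m\rfloor$ and
$$T_0=\{u:\ \|u\|\le1,\ \|u\|_\infty\le k^{-1/2},\ f_*(u)\le-3\theta\sqrt m\}.$$

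*Step 2: a flat approximate null vector of $G$.* Suppose that $\mu_{f_*}(G)\le-4\theta$. Deleting the $k$ entries of largest modulus from a minimizer gives a vector of $T_0$. Hence, for some fixed $J$ of size $k$, the following event has probability at least $e^{-(I+2\zeta)m}$: some $u\in T_0$ vanishes on $J$, and $Gu$ lies in the span of the columns in $J$.

Condition on these columns and use rotation invariance. With the same probability, the first $n-k$ rows of $G$ annihilate some $u\in T_0$ that vanishes on $J$. Given those rows and such a $u$, Markov's inequality shows that $\|Gu\|\le2\sqrt k$ with probability at least $3/4$.

Choose $R\ge1$ with $P(\|G\|>R\sqrt m)\le e^{-(I+1)m}$. Let $T$ be a $(\sqrt\gamma/R)$-net of $T_0$, and put $H(M)=\min_{u\in T}\|Mu\|^2$. We obtain
$$P(H(G)\le9\gamma m)\ge\tfrac12e^{-(I+2\zeta)m}.$$

*Step 3: transfer to $A$.* Lemma 4 with $J=\emptyset$ gives
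$$e^{-(I+3\zeta)m-o(m)}\le Ee^{-\lambda H(A)}\le P(H(A)\le c^2\theta^2m)+e^{-(I+1)m}.$$
Since $q<e^{-I-5\zeta}$, with probability at least $e^{-(I+4\zeta)m}$ we have both $H(A)\le c^2\theta^2m$ and $s_{\min}(A_0)>c\sqrt m$. On this event, projecting a minimizer of $H(A)$ onto $\ker A_0$ moves it by at most $\theta$. Therefore
$$P\big(\exists u\in\ker A_0:\ \|u\|\le1,\ f_*(u)\le-2\theta\sqrt m\big)\ge e^{-(I+4\zeta)m}. \tag{13}$$

*Step 4: the remaining rows.* The event in (13) depends only on $A_0$. Condition on $A_0$ and fix such a $u$. Then $\|u\|_1\ge|f_*(u)|\ge2\theta\sqrt m$. There are $r=n-n_0\le\eta m$ further rows, and $\dim\ker A_0\ge m-n_0>r$.

By Lemma 8, with probability at least $e^{-\zeta m}$ some $w\in\ker A$ lies within $\theta$ of $u$. It satisfies $f_*(w)\le-\theta\sqrt m<0$, so recovery fails. Thus $Q\ge e^{-(I+5\zeta)m}$, and $\zeta$ is arbitrarily small. ∎

**Remarks 1:**

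1. Every atomless law satisfying Assumption 1 has exactly the Gaussian exponent. This includes the centered uniform law, asymmetric laws, and laws with no moment beyond the second.
2. By [2, 3], $I$ is positive exactly on the success side of the Gaussian threshold. So failure is exponentially unlikely throughout that region. Near the threshold $I$ is small, and the exponent is Gaussian even for discrete laws. For laws with atoms and small $\varepsilon$, it equals the floor $\delta\log(1/p)$.
3. In the regime of [1, Theorem 3], where $l$ and $m-n$ are bounded, Theorem 1 gives the recovery probability $1-(p+o(1))^n$.
4. Suppose that a known $A$ mixes $N$ source vectors that are independent of $A$ and have at most $l$ nonzero entries each. By a union bound, all of them are recovered with probability tending to one if $\limsup m^{-1}\log N$ is smaller than the exponent in (3).

## 5 An example with random signs

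For random signs and $l=o(m)$, Theorem 1 gives $Q=(1/2+o(1))^n$. We now determine the prefactor. It turns out that exactly repeated columns need not be the main cause of failure.

**Theorem 2** *Let Assumption 1 hold with $P(\xi=\pm1)=1/2$ and $l=o(m)$. Suppose that $\delta\notin\{1/2,1/4,1/8,\dots\}$, and put $k=\lfloor\log_2(1/\delta)\rfloor$. Then*
$$Q=(1+o(1))\Big[2lm+\binom l2\binom nk\Big]2^{-n}.$$

*Proof.* By changing the signs of columns, we may assume that $\sigma=1$ on $S$. Let $A_i$ denote column $i$. Call a pair of columns *bad* in the following cases:

- exactly one of $i,j$ is in $S$, and $A_i=\pm A_j$;
- both are in $S$, and $A_i=A_j$;
- both are in $S$, and $A_i,A_j$ agree in at most $k$ rows.

An event that prescribes the entrywise product of a given pair of columns has probability $2^{-n}$. Two distinct events of this kind are disjoint or independent. The number of those that describe a bad pair is
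$$2l(m-l)+\binom l2\Big(1+\sum_{t\le k}\binom nt\Big)=(1+o(1))\Big[2lm+\binom l2\binom nk\Big]. \tag{14}$$
This number is polynomial in $m$, so the intersections contribute only $o(2^{-n})$.

*Step 1: the lower bound.* A bad pair of the first kind causes failure, which settles the case $k=0$.

Let $k\ge1$, and condition on two columns $i,j\in S$ that agree in exactly $k$ rows. The vector $b=(A_i+A_j)/2$ has entries $\pm1$ in these rows and zeros elsewhere. With probability $1-o(1)$, there are $N=(2^{1-k}+o(1))m$ columns outside $S$ that match $\pm b$ in these rows. Change their signs so that they match $b$. Their other entries are independent random signs.

By Wendel's theorem [16], $N$ independent symmetric points of $\mathbb R^{n-k}$ in general position contain $0$ in their convex hull with probability $P(\mathrm{Bin}(N-1,1/2)\ge n-k)$. This remains a lower bound without general position: add a vanishing Gaussian perturbation and note that the condition is closed. Since $\delta<2^{-k}$, the probability tends to one.

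In that event $b=Aw$ for some $w$ supported outside $S$ with $\|w\|_1=1$. The null vector $w-(e_i+e_j)/2$ satisfies (2). The Bonferroni inequality now gives the lower bound.

By (14), it remains to show that failure without a bad pair has probability $o(2^{-n})$. For a small $\kappa>0$, call a pair *close* if, for some sign $\omega$, the vectors $A_i$ and $\omega A_j$ differ in at most $\kappa n$ rows.

*Step 2: there is no close pair.* We may assume that $\|A\|\le R\sqrt m$, at a cost of $4^{-m}$. A null vector within distance $r$ of a pair vector then gives $\|A_i-\omega A_j\|\le Rr\sqrt{2m}$ for some $i,j,\omega$. For small $r$, this makes the pair close.

By Lemma 3, for suitable $\eta,\rho$, a compressible null vector at distance at least $r$ from the pair vectors exists with probability at most $(2/5)^n$. By (12) with $I=\infty$, the incompressible vectors contribute at most $4^{-m}$. So failure without a close pair has probability $o(2^{-n})$ for every fixed $\kappa$.

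*Step 3: a pair is close but not bad.* Fix $i,j$, and condition on a value of their entrywise product for which the pair is close, with sign $\omega$, and is not bad. We show that the conditional failure probability is at most $e^{-c_0m}$, where $c_0>0$ does not depend on the small constant $\kappa$. This suffices, because the total contribution is then at most
$$m^2e^{h(\kappa)n}2^{-n}e^{-c_0m},$$
which is $o(2^{-n})$ when $\kappa$ is small.

Fix $2^{-k-1}<\delta_1<\delta_2<\delta_3<\delta$. Form $B$ from $\lfloor\delta_3m\rfloor$ rows in which $A_i=\omega A_j$, deleting column $j$. Conditionally, $B$ is a random sign matrix. For $v\in\ker A$, put $u_i=v_i+\omega v_j$ and $u_t=v_t$ for $t\ne i,j$. Then $Bu=0$.

Next define a vector $z$ in the row space of $A$. If $i,j\in S$ and $\omega=-1$, the two columns agree in at least $k+1$ rows, since the pair is not bad. Take $k+1$ of these rows, change their signs so that their entries in columns $i,j$ equal $1$, and let $z$ be their average. In all other cases let $z=0$. In either case $z$ is conditionally independent of $B$.

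Let $z'$ be $z$ with its entries in $S\cup\{i\}$ set to zero, and define the admissible function
$$f(u)=\tfrac12\sum_{t\ne j}(|u_t|-z'_tu_t).$$
We have $f_*(v)=f_*(v)-z\cdot v$. In this expression the coordinates $i,j$ together contribute at least $-|u_i|$, in each of the cases above. Every other coordinate $t\in S$ contributes at least $-2|u_t|$. Therefore
$$f_*(v)\ge2f(u)-3\sqrt{l+1}\,\|u\|. \tag{15}$$
Suppose that $\mu_f(B)$ is at least a positive constant. Since $l=o(m)$, inequality (15) forces $u=0$ for any null vector satisfying (2). Then $v$ is a nonzero multiple of $e_i-\omega e_j$, so $A_i=\omega A_j$, and (2) forces $i$ or $j$ to lie in $S$. The pair would be bad, which is excluded. So it is enough to bound $\mu_f(B)$ from below with exponentially high probability.

Outside an exponentially unlikely event, at most $2\delta_1m$ entries of $z'$ have modulus one. Indeed, an average of $k+1$ random signs has modulus one with probability $2^{-k}<2\delta_1$. All other entries satisfy $1-|z'_t|\ge1/(k+1)$. Fix such a $z'$, and let
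$$T=\{u:\ \|u\|=1,\ f(u)\le\theta\sqrt m\}.$$

For a standard Gaussian vector $g$, let $y$ be its projection onto the box $\prod_t[-M(1+z'_t),\,M(1-z'_t)]$. Then $y\cdot u\le2Mf(u)$, and so
$$w(T):=E\sup_{u\in T}g\cdot u\le(E\|g-y\|^2)^{1/2}+2M\theta\sqrt m .$$
Each coordinate with $|z'_t|=1$ contributes $1/2+o_M(1)$ to $E\|g-y\|^2$, and each other coordinate contributes $o_M(1)$, as $M\to\infty$. Taking $M$ large and then $\theta$ small gives $w(T)\le(\sqrt{\delta_2}-c)\sqrt m$ for some $c>0$.

Gordon's theorem [17] states that the kernel of a Gaussian matrix with $N$ rows meets $T$ with probability at most $\exp(-(\sqrt{N-1}-w(T))^2/2)$, provided that $w(T)<\sqrt{N-1}$. So $P(\mu_f(G')\le\theta)$ is exponentially small when $G'$ has $(\delta_2+o(1))m$ rows.

Apply Lemma 5 to $B$, which has $m-1$ columns, with $\delta'=\delta_2$ and small $\zeta$. Use Lemma 3 with $q=3/4$ for the compressible vectors. It follows that $\mu_f(B)\ge\rho\theta/4$ except with exponentially small probability. None of the constants depends on $\kappa$, and the proof is complete. ∎

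**Remark 2:** For bounded $l$ and $m-n$, Theorem 2 gives $Q=(2+o(1))\,l\,n\,2^{-n}$. For fixed $l\ge2$ and $\delta<1/4$, with $\delta$ not a power of $1/2$, the second term of the formula dominates. Almost all failures then come from two active columns that are nearly, but not exactly, proportional.

## 6 Concluding remarks

For centered i.i.d. matrices with finite variance, with $n$ proportional to $m$, the error exponent of $l^1$ recovery depends on the entry law only through the number $p$. It is the smaller of the Gaussian exponent and the exponent for a zero or repeated column. For this class of matrices, the limit statement of [1, Theorem 3] is thus replaced by matching upper and lower exponential bounds, valid for all $0\le\varepsilon<\delta\le1$.

Some questions are not settled here. When $p=0$ and $\varepsilon=0$, Theorem 1 shows that failure is superexponentially unlikely but does not give the speed. The prefactor is determined only for random signs with $l=o(m)$, away from $\delta=1/2,1/4,\dots$. Entries with nonzero mean or infinite variance, and errors in estimating the mixing matrix, are outside our assumptions.
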